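# Lifting Sylvester equations to exterior powers: singular value asymptotics for rank one data and a compact coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the equation $AX-XB=C$, where $A$ is bounded, $B$ has a compact inverse, the spectra are disjoint and $C$ has rank one. We determine the size of the singular values of $X$ without assuming that either coefficient is normal. Running the Arnoldi process on $A$ and on $(B^{-1})^*$ separately produces numbers $\nu_k$. If neither process terminates, then $s_{k+1}(X)=\nu_k\exp(o(k))$. If moreover $A$ and $B^{-1}$ are trace class, then $s_{k+1}(X)/\nu_k\to1$, and the alternating direction implicit method with Ritz values as shifts is asymptotically as accurate as the truncated singular value decomposition. The proofs lift the equation to exterior powers. We also obtain exact asymptotics for an integro-differential equation of Volterra type with constant forcing.

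## 1. Introduction

Many linear differential and integral equations in two variables take the form of a Sylvester equation
$$AX-XB=C,\tag{1.1}$$
in which $A$ acts on one variable and $B$ on the other; see [5] for a survey. The cost of representing the solution is governed by its singular values
$$s_k(X)=\inf\{\|X-R\|:\operatorname{rank}R<k\}.$$
We take this formula as the definition for every bounded operator. The standard estimate is due to Beckermann and Townsend.

**Theorem 1.1** ([4]). *Let $A$ and $B$ be normal matrices with disjoint spectra, and let $C$ have rank $r$. Then*
$$s_{\ell+rk}(X)\le s_\ell(X)\,\inf_\phi\frac{\max_{\sigma(A)}|\phi|}{\min_{\sigma(B)}|\phi|},$$
*where $\phi$ ranges over the rational functions of degree at most $k$.*

Clouâtre, Klippenstein and Slevinsky [7] lift (1.1) to a unitary dilation of $A$. They obtain geometric decay when $A$ is a contraction and $B$ is self-adjoint with spectrum in $(1,\infty)$, and they apply this to a discretization of
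$$\int_0^x a(t)U(t,y)\,dt+U_{yy}(x,y)=F(x,y),\qquad U(x,0)=U(x,1)=0.\tag{1.2}$$

Equation (1.2) has a feature that their bound does not use: both $A$ and $B^{-1}$ are compact. This suggests our question. *How large are the singular values of $X$ in this situation, and which data of the non-normal coefficients determine them?* The spectra cannot be the answer. The Volterra operator in (1.2) has spectrum $\{0\}$, and quasinilpotent weighted shifts already produce a wide range of decay rates.

Suppose that $A$ is bounded, $B^{-1}$ is compact, the spectra of $A$ and $B$ are disjoint, and $C$ has rank one. Put $M=(B^{-1})^*$ and write $-CB^{-1}=uv^*$, where $uv^*$ is the operator $g\mapsto\langle g,v\rangle u$. Then (1.1) becomes
$$X-AXM^*=uv^*,\tag{1.3}$$
and this is how we interpret (1.1) when $B$ is unbounded. Define
$$\nu_k=\min_p\|p(A)u\|\cdot\min_q\|q(M)v\|,$$
where $p$ and $q$ range over the monic polynomials of degree $k$. Each factor involves only one coefficient and is computed by the Arnoldi process. If some $\nu_k$ vanishes, then $X$ has finite rank. Otherwise, we prove that
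$$s_{k+1}(X)=\nu_k\exp(o(k)).$$
If $A$ and $M$ are both trace class, or more generally if an explicit sequence $\delta_k$ tends to zero, we prove that
$$s_{k+1}(X)\sim\nu_k .$$
For (1.2) with $a(t)=t$ and $F=1$, this gives
$$s_k(X)\sim\frac{4\pi}{128^k\,(k-1)!\,(2k)!}.$$
For right-hand sides of higher rank, we prove only an upper bound.

Earlier work mostly concerns upper bounds. Antoulas, Sorensen and Zhou [1] estimate the decay through the pivots of a Cauchy matrix, at the cost of an eigenvector condition number. Baker, Embree and Sabino [2] show that non-normality can accelerate the decay. Beckermann and Gryson [3] obtain superlinear rates for real discrete spectra, and Fasi and Hashemi [9] deduce lower bounds for the condition number of $X$ from Theorem 1.1. We know of no earlier two-sided asymptotics for general non-normal coefficients of the kind considered here.

Several of our ideas have precedents. The use of Cauchy's determinant to study products of singular values goes back at least to Widom [14]. Products of singular values appear as convergence rates in Moret's analysis of GMRES [10]. The use of Ritz values as shifts is a heuristic of Penzl [11].

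Section 2 introduces the Arnoldi quantities, and Section 3 collects operator theoretic tools. Section 4 contains the lifted equation (Theorem 4.1), an explicit estimate valid for each $k$ (Theorem 4.2), the asymptotic results, and an example showing that the error term has the right order. Section 5 treats the alternating direction implicit (ADI) method, and Section 6 treats equation (1.2).

## 2. Arnoldi numbers

Let $A$ be a bounded operator on a Hilbert space and let $u\neq0$. Write $P_k$ for the orthogonal projection onto the Krylov space
$$\mathcal K_k=\operatorname{span}\{u,Au,\dots,A^{k-1}u\},$$
with $P_0=0$ and $P_k^\perp=I-P_k$. Put
$$h_k(A,u)=\min\{\|p(A)u\|:p\text{ monic of degree }k\}.$$

The following facts are standard. If $h_k>0$, the minimizer $p_k$ is the characteristic polynomial of $A_k=P_kA|_{\mathcal K_k}$, and its zeros are called Ritz values. The vectors $e_k=p_k(A)u/h_k$ are orthonormal, and
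$$h_k=\|u\|\prod_{j=1}^k\langle Ae_{j-1},e_j\rangle .$$
Thus $h_k/\|u\|$ is a product of subdiagonal entries of the Arnoldi matrix.

Our error terms involve two further quantities:
$$\gamma_k(A,u)=\Big(\prod_{j=0}^k\|P_j^\perp A\|\Big)^{1/(k+1)},\qquad \kappa_k(A)=\sum_{j=1}^{k+1}s_j(A).$$
Note that $\gamma_k(A,u)\le\|A\|\le\kappa_k(A)$.

**Lemma 2.1.**

(a) *If $x\perp\mathcal K_k$ is a unit vector and $0\le n\le k+1$, then $\|A^{*n}x\|\le\gamma_k(A,u)^n$.*

(b) *If $A$ is compact and $u$ is cyclic, then $\gamma_k(A,u)\to0$.*

*Proof.* Since $A\mathcal K_{j-1}\subset\mathcal K_j$, we have $P_j^\perp A=P_j^\perp AP_{j-1}^\perp$ for $j\geq1$. Hence
$$\|A^{*n}x\|\le\|P_k^\perp A^n\|\le\prod_{j=k-n+1}^k\|P_j^\perp A\|.$$
The norms $\|P_j^\perp A\|$ are non-increasing, so the geometric mean of the last $n$ of them is at most $\gamma_k(A,u)$. This proves (a). In (b), $P_j^\perp\to0$ strongly, so $\|P_j^\perp A\|\to0$. ∎

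For the pair $(M,v)$ we write $Q_k$, $M_k$ and $f_k$ in place of $P_k$, $A_k$ and $e_k$. We set
$$\nu_k=h_k(A,u)\,h_k(M,v),\qquad \delta_k=\gamma_k(A,u)\,\kappa_k(M)+\gamma_k(M,v)\,\kappa_k(A).$$

## 3. Operator theoretic preliminaries

### 3.1. Exterior powers

We refer to [12] for background. We view $\wedge^N\mathcal H$ as the antisymmetric subspace of $\mathcal H^{\otimes N}$, with orthogonal projection $P_\wedge$, and we write
$$g_1\wedge\dots\wedge g_N=\sqrt{N!}\,P_\wedge(g_1\otimes\dots\otimes g_N).$$
For a bounded operator $S$, put $\wedge^NS=S^{\otimes N}P_\wedge$. Then
$$\|\wedge^NS\|=s_1(S)\cdots s_N(S).\tag{3.1}$$

For $x\in\mathcal H$, define $J_x:\mathcal H^{\otimes(k+1)}\to\mathcal H^{\otimes k}$ by
$$J_x(\xi\otimes g)=\sqrt{k+1}\,\langle g,x\rangle\,\xi.$$
On wedges,
$$J_x(g_0\wedge\dots\wedge g_k)=\sum_{j=0}^k(-1)^{k-j}\langle g_j,x\rangle\, g_0\wedge\dots\wedge\widehat{g_j}\wedge\dots\wedge g_k.\tag{3.2}$$
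If $\|x\|=1$, then $J_xP_\wedge$ is a partial isometry with range in $\wedge^k\mathcal H$. If the $g_j$ are orthonormal, then the norm of (3.2) equals the norm of the projection of $x$ onto their span.

Let $S_{[i]}$ denote $S$ acting on the $i$-th tensor factor. Then $J_xS_{[k+1]}=J_{S^*x}$, while $J_xS_{[i]}=S_{[i]}J_x$ for $i\le k$. Let $E_{n,N}(S)$ be the $n$-th elementary symmetric polynomial in $S_{[1]},\dots,S_{[N]}$. It commutes with $P_\wedge$.

**Lemma 3.1.** *If $N\le k+1$, then $\|E_{n,N}(S)P_\wedge\|\le(3\kappa_k(S))^n/n!$.*

*Proof.* Write $\kappa=\kappa_k(S)$. We may assume $\kappa>0$ and $n\geq1$. We have
$$\sum_nz^nE_{n,N}(S)P_\wedge=\wedge^N(I+zS).$$
By (3.1), this has norm at most $\prod_{j\le N}(1+|z|s_j(S))\le\exp(|z|\kappa)$. Cauchy's estimate on the circle $|z|=n/\kappa$ bounds the $n$-th coefficient by $(3\kappa/n)^n$, and $n!\le n^n$. ∎

### 3.2. Sylvester equations

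From now on, $A\in\mathcal B(\mathcal H')$ and $M\in\mathcal B(\mathcal H)$. We write $T=M^*$ and always assume that
$$\alpha\tau\neq1\quad\text{for all }\alpha\in\sigma(A),\ \tau\in\sigma(T).\tag{3.3}$$
When $T=B^{-1}$, this says that $A$ and $B$ have disjoint spectra.

Left and right multiplications commute, so (3.3) implies that $\mathbb S(Z)=Z-AZT$ is invertible. The same holds with $A_{[i]}$ and $T_{[j]}$ in place of $A$ and $T$, on any pair of tensor powers. Unless stated otherwise, $X$ is the solution of (1.3). If $M$ is compact, then so is $X=AXT+uv^*$.

The restriction of a compact operator to an invariant subspace has spectrum inside the original spectrum. So if $M$ is compact, we can solve (1.3) on the cyclic subspace generated by $v$ and extend the solution by zero. By uniqueness, this gives $X$. The same applies to $(A,u)$ when $A$ is compact. These reductions change neither $s_k(X)$ nor $\nu_k$, and they preserve Schatten classes. *Thus, when a coefficient is compact, we may take its vector to be cyclic.*

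For a monic polynomial $p$ of degree $k$, put $p^\#(z)=z^kp(1/z)$. The next lemma is the algebraic fact behind Theorem 1.1.

**Lemma 3.2.** *If $p$ and $q$ are monic of degree $k$, then there are scalars $c_{ij}$ such that*
$$q^\#(A)Xp^\#(T)-p(A)Xq(T)=\sum_{0\le i,j<k}c_{ij}A^iuv^*T^j.$$
*In particular, this operator has range in $\mathcal K_k$.*

*Proof.* The polynomial $q^\#(z)p^\#(w)-p(z)q(w)$ vanishes when $zw=1$. It therefore equals $(1-zw)\sum_{i,j<k}c_{ij}z^iw^j$. Replace $z$ by left multiplication by $A$, replace $w$ by right multiplication by $T$, and apply the result to $X$. ∎

We also record an elementary bound which holds for every rank.

**Proposition 3.3.** *If $X-AXT$ has rank at most $r\geq 1$, then*
$$s_{k+r}(X)\le\|X\|\Big(\prod_{j=1}^ks_j(A)s_j(T)\Big)^{1/r}.$$

*Proof.* We have $s_{j+r}(X)\le s_j(AXT)$ for all $j$. Multiply these inequalities over $j\le k$ and use (3.1) to get
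$$\prod_{j=r+1}^{k+r}s_j(X)\le\prod_{j=1}^ks_j(A)s_j(T)s_j(X).$$
We may assume $s_k(X)>0$. Multiply by $s_1(X)\cdots s_r(X)$ and cancel $s_1(X)\cdots s_k(X)$. The left side is then at least $s_{k+r}(X)^r$, and the right side is at most $\|X\|^r\prod_{j\le k}s_j(A)s_j(T)$. ∎

For $r=1$, equality can hold for every $k$. Let $Ae_{j-1}=a_je_j$ and $Mf_{j-1}=b_jf_j$ be weighted shifts whose weights decrease to $0$, with $a_1b_1\le1$. Take $u=e_0$ and $v=f_0$. Then $X=\sum_k\nu_ke_kf_k^*$ with $\nu_k=\prod_{j\le k}a_jb_j$.

## 4. Lifting to exterior powers

On operators from $\mathcal H^{\otimes N}$ to $\mathcal H'^{\otimes N}$, define the commuting maps
$$L_i(Z)=A_{[i]}Z,\qquad R_j(Z)=ZT_{[j]},$$
and put
$$\mathbb S_N=\prod_{i,j=1}^N(I-L_iR_j).$$
By (3.3), every factor is invertible. Let
$$\omega_N=u\wedge Au\wedge\dots\wedge A^{N-1}u,\qquad \omega_N'=v\wedge Mv\wedge\dots\wedge M^{N-1}v.$$
When $h_{N-1}(A,u)>0$, we have
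$$\omega_N=h_0(A,u)\cdots h_{N-1}(A,u)\;e_0\wedge\dots\wedge e_{N-1},$$
and otherwise $\omega_N=0$. The same holds for $\omega'_N$.

The exterior powers of $X$ solve a lifted equation whose right-hand side still has rank at most one.

**Theorem 4.1.** *For bounded $A$ and $M$ satisfying (3.3), and for each $N\geq1$,*
$$\mathbb S_N(\wedge^NX)=\omega_N\,\omega_N'^{\,*}.$$

*Proof.* Let $\Omega=(uv^*)^{\otimes N}$. Taking tensor powers in (1.3) gives $\prod_i(I-L_iR_i)X^{\otimes N}=\Omega$.

For a permutation $\varpi$, let $W_\varpi$ be the unitary permuting the tensor factors so that $T_{[i]}W_\varpi=W_\varpi T_{[\varpi(i)]}$. Since $\Omega W_\varpi=\Omega$, we obtain
$$X^{\otimes N}W_\varpi=\prod_i(I-L_iR_{\varpi(i)})^{-1}\Omega.$$
Sum these identities with signs. Cauchy's determinant formula, applied to the commuting maps $L_i$ and $R_j$, yields
$$N!\,\wedge^NX=\det\big[(I-L_iR_j)^{-1}\big]\,\Omega=\mathbb S_N^{-1}\prod_{i<j}(L_j-L_i)(R_j-R_i)\,\Omega.$$
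By the Vandermonde expansion, $\prod_{i<j}(A_{[j]}-A_{[i]})u^{\otimes N}=\sqrt{N!}\,\omega_N$, and likewise for $M$ and $v$. This proves the theorem. ∎

In particular, $s_{k+1}(X)>0$ if and only if $\nu_k>0$. For matrices this rank criterion is classical [8]. We next compare two consecutive lifted equations. Most of the $(k+1)^2$ factors cancel, and Lemma 2.1 controls those that remain.

**Theorem 4.2.** *Assume that $M$ is compact and $\nu_k>0$. Then*
$$3-2\exp(4\delta_k)\le\frac{\nu_k}{s_{k+1}(X)}\le\exp(4\delta_k).$$
*Moreover, let $\mathcal U$ and $\mathcal V$ be spanned by $k+1$ leading left and right singular vectors of $X$, respectively. Then*
$$\|P_{\mathcal U}-P_{k+1}\|+\|P_{\mathcal V}-Q_{k+1}\|\le\exp(4\delta_k)-1 .$$

*Proof.* Write $\Xi=\wedge^{k+1}X$, $\gamma=\gamma_k(A,u)$, $\gamma'=\gamma_k(M,v)$ and $\delta=\delta_k$. We use the conventions $\wedge^0X=\omega_0=\omega_0'=1$ and $\mathbb S_0=I$.

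*Step 1: a recursion.* Factor $\mathbb S_{k+1}=\mathbb S_k\,\mathbb D$, where $\mathbb S_k$ acts on the first $k$ tensor factors and
$$\mathbb D=(I-L_{k+1}R_{k+1})\prod_{i\le k}(I-L_iR_{k+1})\prod_{j\le k}(I-L_{k+1}R_j).$$
By (3.2), we have $J_{e_k}\omega_{k+1}=h_k(A,u)\,\omega_k$ and $J_{f_k}\omega'_{k+1}=h_k(M,v)\,\omega_k'$. The map $Z\mapsto J_{e_k}ZJ_{f_k}^*$ intertwines the two actions of $\mathbb S_k$. So Theorem 4.1, used for $N=k+1$ and $N=k$, gives
$$\mathbb S_k\big(J_{e_k}\mathbb D(\Xi)J_{f_k}^*\big)=\nu_k\,\omega_k\omega_k'^{\,*}=\nu_k\,\mathbb S_k(\wedge^kX).$$
Cancel $\mathbb S_k$ and expand $\mathbb D$. We find
$$\nu_k\wedge^kX=\sum_{l=0}^1\sum_{m,n=0}^k(-1)^{l+m+n}\,E_{m,k}(A)\,J_{A^{*(n+l)}e_k}\;\Xi\;J^*_{M^{*(m+l)}f_k}\,E_{n,k}(M)^*.\tag{4.1}$$

Each operator $J_x\Xi J_y^*$ is supported on antisymmetric tensors on both sides. By Lemmas 2.1 and 3.1, the term indexed by $(l,m,n)$ therefore has norm at most
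$$(\gamma\gamma')^l\,\frac{(3\gamma'\kappa_k(A))^m}{m!}\,\frac{(3\gamma\kappa_k(M))^n}{n!}\,\|\Xi\|.$$
Since $\gamma\gamma'\le\delta/2$, these scalar factors sum to at most $(1+\delta/2)\exp(3\delta)\le\exp(4\delta)$. Separating the term $(0,0,0)$, we get
$$\big\|\nu_k\wedge^kX-J_{e_k}\Xi J_{f_k}^*\big\|\le(\exp(4\delta)-1)\,\|\Xi\|.\tag{4.2}$$
By (3.1), $\|\Xi\|=s_{k+1}(X)\|\wedge^kX\|$, and this is non-zero. Hence (4.2) gives $\nu_k\le\exp(4\delta)\,s_{k+1}(X)$.

*Step 2: the singular subspaces.* Let $x\perp\mathcal K_{k+1}$ be a unit vector. Then $J_x\omega_{k+1}=0$, so $J_x\mathbb S_{k+1}(\Xi)=0$. The factors $I-L_iR_j$ with $i\le k$ pass through $J_x$ and can be cancelled. Expanding the remaining product $\prod_{j\le k+1}(I-L_{k+1}R_j)$ gives
$$\sum_{n=0}^{k+1}(-1)^nJ_{A^{*n}x}\,\Xi\,E_{n,k+1}(M)^*=0.$$
Isolating the term $n=0$ and using Lemmas 2.1 and 3.1 again, we obtain
$$\|J_x\Xi\|\le\eta\,\|\Xi\|,\qquad\eta=\exp(3\gamma\kappa_k(M))-1.$$

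Let $\xi$ and $\zeta$ be the wedges of the chosen left and right singular vectors, so that $\Xi\zeta=\|\Xi\|\xi$. Then
$$\|P_{\mathcal U}x\|=\|J_x\xi\|\le\eta.$$
The spaces $\mathcal U$ and $\mathcal K_{k+1}$ have the same finite dimension, so
$$\|P_{\mathcal U}-P_{k+1}\|=\|P_{\mathcal U}P_{k+1}^\perp\|\le\eta.$$
The same argument for the adjoint equation $X^*-MX^*A^*=vu^*$ gives $\|P_{\mathcal V}-Q_{k+1}\|\le\eta'$, where $\eta'=\exp(3\gamma'\kappa_k(A))-1$. Finally, $\eta+\eta'\le\exp(3\delta)-1$.

*Step 3: the remaining inequality.* Let $N_e$ and $N_f$ be the initial projections of the partial isometries $J_{e_k}P_\wedge$ and $J_{f_k}P_\wedge$. Since $e_k\in\mathcal K_{k+1}$, Step 2 gives
$$\|\xi-N_e\xi\|^2=1-\|P_{\mathcal U}e_k\|^2\le\eta^2.$$
Likewise $\|\zeta-N_f\zeta\|\le\eta'$. Therefore
$$\|J_{e_k}\Xi J_{f_k}^*\|=\|N_e\Xi N_f\|\ge|\langle\Xi N_f\zeta,N_e\xi\rangle|\ge(1-\eta-\eta')\,\|\Xi\|.$$
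Together with (4.2), this yields $\nu_k\ge(3-2\exp(4\delta))\,s_{k+1}(X)$. ∎

### 4.1. Decay of singular values

Our first asymptotic result needs only one compact coefficient.

**Theorem 4.3.** *Assume that $A$ is bounded, $M$ is compact, and $\nu_k>0$ for all $k$. Then*
$$\lim_{k\to\infty}\big(s_{k+1}(X)/\nu_k\big)^{1/k}=1.$$

*Proof.* We may assume that $v$ is cyclic. Then $\gamma_k(M,v)\to0$ and $\kappa_k(M)=o(k)$, while $\gamma_k(A,u)\le\|A\|$ and $\kappa_k(A)\le(k+1)\|A\|$. Hence $\delta_k=o(k)$, and Theorem 4.2 shows that the lower limit is at least $1$.

For the upper limit, fix $0<\rho<1/\|A\|$ such that the circle $|w|=\rho$ misses $\sigma(T)$. Constants denoted by $K$ may depend on $\rho$ but not on $k$. Let $\Pi$ be the Riesz projection of $T$ for the interior of this circle. Let $\chi$ be the characteristic polynomial of $T$ on the finite-dimensional range of $I-\Pi$, and let $d$ be its degree.

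Let $q_k$ be the characteristic polynomial of $M_k^*$, so that $q_k(T)^*v=h_k(M,v)f_k$. Since $Q_kTQ_k\to T$ in norm, for large $k$ exactly $d$ zeros of $q_k$ lie outside the circle. They form a monic factor $\chi_k$, and $\chi_k\to\chi$. Put
$$p=p_k,\qquad q=\chi\, q_k/\chi_k,$$
and define
$$G=\frac1{2\pi i}\oint_{|w|=\rho}\frac{(w-T)^{-1}}{p^\#(w)}\,dw,\qquad G'=\frac1{2\pi i}\oint_{|w|=\rho}\frac{\chi(w)}{\chi_k(w)}(w-T)^{-1}dw.$$
The zeros of $p$ have modulus at most $\|A\|$. Thus $p^\#(T)G=\Pi$ and $\|G\|\le K(1-\rho\|A\|)^{-k}$. Since $\chi(T)(I-\Pi)=0$, we also have $q(T)=q_k(T)G'$, and $\|G'\|\le K$.

Apply Lemma 3.2 to the pair $(z^d,\chi)$. It shows that $\chi^\#(A)X(I-\Pi)$ has range in $\mathcal K_d$. Hence $q^\#(A)X(I-\Pi)$ has range in $\mathcal K_k$. Now apply Lemma 3.2 to $(p,q)$ to get
$$P_k^\perp q^\#(A)X=P_k^\perp q^\#(A)Xp^\#(T)G=P_k^\perp\,p_k(A)Xq_k(T)\,G'G.$$
Since $\mathbb S\big(p_k(A)Xq_k(T)\big)=\nu_ke_kf_k^*$, it follows that
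$$s_{k+1}\big(q^\#(A)X\big)\le\|P_k^\perp q^\#(A)X\|\le K(1-\rho\|A\|)^{-k}\nu_k.$$

Finally, $q^\#(A)$ is a product of factors $I-\tau A$ over the zeros $\tau$ of $q$. The $d$ factors coming from $\chi$ are fixed, and they are invertible by (3.3). The others have $|\tau|<\rho$. So $\|q^\#(A)^{-1}\|\le K(1-\rho\|A\|)^{-k}$, and the upper limit is at most $(1-\rho\|A\|)^{-2}$. Let $\rho\to0$. ∎

When $\delta_k\to0$, no subexponential factor is lost.

**Corollary 4.4.** *Assume that $M$ is compact, $\nu_k>0$ for all $k$, and $\delta_k\to0$. Then*
$$s_{k+1}(X)=\nu_k\,(1+O(\delta_k)),$$
*and the leading singular subspaces of dimension $k+1$ are within $O(\delta_k)$ of the corresponding Krylov spaces. The condition $\delta_k\to0$ holds, after reduction to cyclic vectors, whenever $A$ and $M$ are trace class.*

*Proof.* The first assertion follows from Theorem 4.2. In the trace class case, the $\kappa_k$ are bounded and the $\gamma_k$ tend to $0$ by Lemma 2.1. ∎

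The spectra do enter at the next level of precision, through a formula in the style of the strong Szegő theorem.

**Theorem 4.5.** *Let $A$ and $M$ be trace class operators on infinite-dimensional spaces, with cyclic vectors $u$ and $v$. Assume that the product of their spectral radii is less than $1$. If $(\alpha_i)$ and $(\mu_j)$ are their eigenvalues, listed with algebraic multiplicity, then*
$$\prod_{k=0}^\infty\frac{s_{k+1}(X)}{\nu_k}=\prod_{i,j}\frac1{|1-\alpha_i\overline{\mu_j}|}.$$

*Proof.* Put $D(S)=\sum_{i\le N}S_{[i]}$, acting on $\wedge^N$. There $D(xy^*)=P_\wedge J_x^*J_yP_\wedge$, so $\|D(S)\|\le\|S\|_1$. On operators between the antisymmetric subspaces, we have $\mathbb S_N^{-1}=\exp\Lambda_N$, where
$$\Lambda_N(Z)=\sum_{n\ge1}\frac1nD(A^n)\,Z\,D(M^n)^*.$$
This series is dominated, uniformly in $N$, by $\sum_n\|A^n\|_1\|M^n\|_1/n<\infty$.

Let $\xi_N=e_0\wedge\dots\wedge e_{N-1}$ and $\zeta_N=f_0\wedge\dots\wedge f_{N-1}$, and put $Z_N=\xi_N\zeta_N^*$. For trace class $S$, a direct computation gives
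$$\|D(S)\xi_N-\operatorname{tr}(P_NS)\,\xi_N\|=\|P_N^\perp SP_N\|_2 .$$
This tends to $0$, and $\operatorname{tr}(P_NS)\to\operatorname{tr}S$, because $u$ is cyclic. The same holds for $\zeta_N$. By dominated convergence,
$$\|\Lambda_N(Z_N)-\lambda Z_N\|\to0,\qquad\lambda=\sum_{n\geq1}\frac1n\operatorname{tr}(A^n)\,\overline{\operatorname{tr}(M^n)}.$$
The maps $\Lambda_N$ are uniformly bounded, so $\|\mathbb S_N^{-1}(Z_N)-\exp(\lambda)Z_N\|\to0$.

Theorem 4.1 says that $\wedge^NX=\nu_0\cdots\nu_{N-1}\,\mathbb S_N^{-1}(Z_N)$. By (3.1), the partial products on the left converge to $|\exp\lambda|$. Lidskii's theorem identifies this number with the right side. ∎

### 4.2. An example

We now show that the hypotheses above cannot simply be dropped.

**Example 4.6.** Fix $0\le\theta<1$ and put $\alpha_j=\frac14(j+1)^{-\theta}$. On $\ell^2$, let $A=M$ be given by
$$Ae_j=\alpha_je_j+\alpha_{j+1}e_{j+1},$$
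and let $u=v=e_0$. Then $s_{j+1}(A)\le\|P_j^\perp A\|\le2\alpha_j$, so (3.3) holds and $\delta_k=O(k^{1-2\theta})$.

Since $P_kA=P_kAP_k$, the leading $k\times k$ block of $X$ solves the equation with coefficients $A_k$ and $M_k$. Apply Theorem 4.1 to that block with $N=k$. Its determinant is
$$\frac{\nu_0\cdots\nu_{k-1}}{\prod_{i,j<k}(1-\alpha_i\alpha_j)},$$
and this is at most $s_1(X)\cdots s_k(X)$. Hence, for some $c>0$,
$$\sum_{j<k}\log\frac{s_{j+1}(X)}{\nu_j}\ge\Big(\sum_{j<k}\alpha_j\Big)^2\ge c\,k^{2-2\theta}.$$
It follows that $\log(s_{k+1}(X)/\nu_k)\ge c'k^{1-2\theta}$ for some $c'>0$ and infinitely many $k$. We draw four conclusions.

- For $\theta>1/2$, the order $O(\delta_k)$ in Corollary 4.4 is attained.
- For $\theta=1/2$, the sequence $\delta_k$ is bounded, but $s_{k+1}(X)/\nu_k$ does not tend to $1$.
- Taking $\theta>0$ small shows that the exponent $o(k)$ in Theorem 4.3 cannot be replaced by $O(k^\beta)$ for any fixed $\beta<1$.
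- For $\theta=0$, neither coefficient is compact and the conclusion of Theorem 4.3 fails.

## 5. Solving Sylvester equations

Started from zero, $k$ steps of ADI with shifts $\alpha_j$ and $\beta_j$ produce an operator $X_k$ with
$$X-X_k=\phi(A)X\phi(B)^{-1},\qquad\phi(z)=\prod_{j=1}^k\frac{z-\alpha_j}{z-\beta_j};$$
see [6] or [7, Section 5]. We choose the $\alpha_j$ to be the Ritz values of $A$, that is, the zeros of $p_k$. We choose the $1/\beta_j$ to be the zeros of the characteristic polynomial $q_k$ of $M_k^*$, where a zero at the origin corresponds to an infinite shift. Then
$$X-X_k=q_k^\#(A)^{-1}p_k(A)\,X\,q_k(T)\,p_k^\#(T)^{-1}.\tag{5.1}$$
By Lemma 3.2, $X_k$ has rank at most $k$. Its error is therefore at least $s_{k+1}(X)$.

**Theorem 5.1.** *Let $A$ and $M$ be Hilbert–Schmidt operators on infinite-dimensional spaces, with cyclic vectors $u$ and $v$. Assume that $\delta_k\to0$ and that the sequences $\operatorname{tr}A_k$ and $\operatorname{tr}M_k$ are bounded; both conditions hold if $A$ and $M$ are trace class. Then $X_k$ is defined for all large $k$, and*
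$$\lim_{k\to\infty}\frac{\|X-X_k\|}{s_{k+1}(X)}=1.$$

*Proof.* In terms of the regularized determinant [12, Chapter 9],
$$q_k^\#(z)=\exp(-z\operatorname{tr}M_k^*)\,{\det}_2(I-zQ_kTQ_k).$$
We have $Q_kTQ_k\to T$ in Hilbert–Schmidt norm. So every subsequence has a further subsequence along which $q_k^\#$ converges locally uniformly to an entire function $\Phi$ with $\Phi(0)=1$. The zeros of $\Phi$ are the reciprocals of the non-zero eigenvalues of $T$, so they miss $\sigma(A)$ by (3.3).

Along such a subsequence, $q_k^\#(A)^{-1}\to\Phi(A)^{-1}$ in norm, and $\Phi(A)^{-1}-I$ is compact. Since $e_k\to0$ weakly, we conclude that $q_k^\#(A)$ is invertible for all large $k$ and that
$$\|q_k^\#(A)^{-1}e_k-e_k\|\to0.$$
In the same way, $\|(p_k^\#(T)^{-1})^*f_k-f_k\|\to0$.

Applying $\mathbb S$ to (5.1) now gives $\mathbb S(X-X_k)=\nu_k(e_kf_k^*+o(1))$. On the other hand,
$$\mathbb S(e_kf_k^*)=e_kf_k^*-Ae_k(Mf_k)^*=e_kf_k^*+o(1).$$
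Since $\mathbb S$ is invertible, $X-X_k=\nu_k(e_kf_k^*+o(1))$. Corollary 4.4 completes the proof. ∎

## 6. An integro-differential equation

We return to (1.2), without discretizing it. On $L^2(0,1)$, let
$$(Ag)(x)=\int_0^xa(t)g(t)\,dt,$$
and let $B=-d^2/dy^2$ with Dirichlet boundary conditions. Let $X$ and $C$ be the integral operators with kernels $U$ and $F$. Then (1.2) takes the form (1.1), with $M=T=B^{-1}$.

For every bounded function $a$, the operator $A$ is quasinilpotent, so (3.3) holds. Moreover,
$$s_j(A)\le\frac{2\|a\|_\infty}{(2j-1)\pi},\qquad s_j(M)=\frac1{\pi^2j^2}.$$
If $C$ has rank at most $r$, Proposition 3.3 gives
$$s_{k+r}(X)\le\|X\|\left(\frac{(4\|a\|_\infty/\pi^3)^k}{k!\,(2k)!}\right)^{1/r}.$$
So the decay is faster than any geometric rate.

The worked example in [7] takes $a(t)=t$, with a forcing chosen to make the solution have rank one. We keep this coefficient and take constant forcing.

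**Theorem 6.1.** *Let $a(t)=t$ and $F=1$. Then*
$$s_k(X)\sim\frac{4\pi}{128^k\,(k-1)!\,(2k)!},$$
*and the ADI iterates of Section 5 satisfy $\|X-X_k\|\sim s_{k+1}(X)$.*

*Proof.* Here $u=-1$ and $v=M1=y(1-y)/2$. We use the classical norms of the Legendre and Jacobi polynomials [13, Chapter IV].

We have $A^k1=x^{2k}/(2^kk!)$. So $u$ is cyclic, and $\mathcal K_k$ consists of the even polynomials of degree less than $2k$. The minimizer is a multiple of the Legendre polynomial of degree $2k$, and
$$h_k(A,u)=\frac{2^k}{k!\,\binom{4k}{2k}\sqrt{4k+1}}\sim\frac{\sqrt{\pi/2}}{8^k\,k!}.$$

Next, let $\mathcal P_k$ be the space of polynomials of degree less than $2k$ that are symmetric about $1/2$. The $k$-th Krylov space of $(M,v)$ is
$$M\mathcal P_k=y(1-y)\mathcal P_k.$$
Thus $v$ is cyclic for the restriction of $M$ to the symmetric functions, and we pass to this restriction. The polynomial $M^kv$ has degree $2k+2$ and leading coefficient $\pm1/(2k+2)!$. The minimizer is therefore $y(1-y)$ times a Jacobi polynomial of degree $2k$ for the weight $y^2(1-y)^2$, and
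$$h_k(M,v)=\left(\frac{(2k)!\,(2k+4)!}{(4k+4)!\,(4k+5)!}\right)^{1/2}\sim\frac{\sqrt{\pi/2}}{16^{k+1}\,(2k+2)!}.$$
Multiplying, we obtain
$$\nu_k\sim\frac{4\pi}{128^{k+1}\,k!\,(2k+2)!}.$$

We now check that $\delta_k\to0$. Since $M$ is trace class, Lemma 2.1 gives $\gamma_k(A,u)\kappa_k(M)\to0$. For the other term, let $\widetilde Q_j$ be the projection onto $\mathcal P_j$. The range of $M\widetilde Q_j$ lies in the range of $Q_j$, so
$$\|Q_j^\perp M\|\le\|M(I-\widetilde Q_j)\|=\|(I-\widetilde Q_j)M\|.$$
If $c_n$ are the orthonormal Legendre coefficients of $Mg$ on $(0,1)$, then
$$\sum_nn(n+1)|c_n|^2=\int_0^1y(1-y)\,|(Mg)'(y)|^2\,dy\le\|g\|^2.$$
For symmetric $g$, the projection $I-\widetilde Q_j$ retains only indices $n\ge2j$. Hence $\|Q_j^\perp M\|\le1/(2j)$ for $j\geq1$, and $\gamma_k(M,v)=O(1/k)$. Since $\kappa_k(A)=O(\log k)$, we get $\delta_k\to0$. Corollary 4.4 gives the first assertion.

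Finally, $A$ is Hilbert–Schmidt. The operator $A+A^*$ has kernel $\min(x,t)$, so it is positive with trace $1/2$. The vectors $e_j$ are real, and therefore $0\le\operatorname{tr}A_k\le1/4$. Thus Theorem 5.1 applies. ∎

## 7. Conclusion

For a rank one right-hand side and one compact coefficient, two separate Arnoldi processes determine the singular values of the solution up to a subexponential factor. For trace class coefficients they determine them up to a factor $1+o(1)$, and they also supply asymptotically optimal ADI shifts. Normality plays no role. We leave two questions open.

1. What replaces $\nu_k$ when $C$ has rank $r>1$? Products of the subdiagonal blocks of the block Arnoldi matrices are natural candidates. However, different directions within a block can decay at very different rates, and Theorem 4.1 uses the rank one hypothesis in an essential way.

2. Theorem 4.2 gives $s_{k+1}(X)\ge\nu_k\exp(-4\delta_k)$ for every $k$ with $\nu_k>0$, but its reverse inequality is informative only when $\delta_k$ is small. For compact coefficients, is there always a constant $K$ such that $s_{k+1}(X)\le\nu_k\exp(K\delta_k)$ for all large $k$?

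## References

[1] A. C. Antoulas, D. C. Sorensen and Y. Zhou, On the decay rate of Hankel singular values and related issues, *Systems Control Lett.* 46 (2002), 323–342.

[2] J. Baker, M. Embree and J. Sabino, Fast singular value decay for Lyapunov solutions with nonnormal coefficients, *SIAM J. Matrix Anal. Appl.* 36 (2015), 656–668.

[3] B. Beckermann and A. Gryson, Extremal rational functions on symmetric discrete sets and superlinear convergence of the ADI method, *Constr. Approx.* 32 (2010), 393–428.

[4] B. Beckermann and A. Townsend, Bounds on the singular values of matrices with displacement structure, *SIAM Rev.* 61 (2019), 319–344.

[5] R. Bhatia and P. Rosenthal, How and why to solve the operator equation $AX-XB=Y$, *Bull. London Math. Soc.* 29 (1997), 1–21.

[6] P. Benner, R.-C. Li and N. Truhar, On the ADI method for Sylvester equations, *J. Comput. Appl. Math.* 233 (2009), 1035–1045.

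[7] R. Clouâtre, B. Klippenstein and R. M. Slevinsky, Lifting Sylvester equations: singular value decay for non-normal coefficients, arXiv:2308.11533.

[8] E. de Souza and S. P. Bhattacharyya, Controllability, observability and the solution of $AX-XB=C$, *Linear Algebra Appl.* 39 (1981), 167–188.

[9] M. Fasi and B. Hashemi, Conditioning of solutions to the Sylvester equation, arXiv:2609.04050.

[10] I. Moret, A note on the superlinear convergence of GMRES, *SIAM J. Numer. Anal.* 34 (1997), 513–516.

[11] T. Penzl, A cyclic low-rank Smith method for large sparse Lyapunov equations, *SIAM J. Sci. Comput.* 21 (2000), 1401–1418.

[12] B. Simon, *Trace Ideals and Their Applications*, 2nd ed., American Mathematical Society, 2005.

[13] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.

[14] H. Widom, Rational approximation and $n$-dimensional diameter, *J. Approx. Theory* 5 (1972), 343–361.
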